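# The critical dimension of the tight continuity bound for $(h,\phi)$-entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanson and Datta proved that, when $h$ and $\phi$ are concave, the largest change of an $(h,\phi)$-entropy over a given trace distance occurs at a pure state. We determine how far this bound extends among all $(h,\phi)$-entropies with continuous $h$ and $\phi$. The factor by which the bound fails is nondecreasing in the dimension, and we compute its limit. Hence each entropy has a critical dimension, up to which the bound holds and beyond which it fails. The critical dimension is infinite exactly when an explicit function of one variable is subadditive, and every finite value occurs. For the unified $(\alpha,s)$-entropies in dimension $d\ge3$, the bound holds if and only if $s\ge1/\alpha$ when $\alpha>1$, and if and only if $s\le1+\log_2\frac{d-1}{d-2}$ when $0<\alpha<1$. For $d\ge4$, we also show that the Schur convexity theorem behind the original proof cannot be extended beyond concave $h$.

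## 1 Introduction

A uniform continuity bound controls the entropy difference of two $d$-dimensional states in terms of $d$ and an upper bound $\varepsilon$ on their trace distance. For the von Neumann entropy, the first such bound is due to Fannes [Fan73] and the optimal one to Audenaert [Aud07a]. The optimal bound is attained by a pure state together with its mixture with white noise.

The same pair is extremal for many other entropies. Zhang [Zha07] showed this for the Tsallis entropies of order greater than one. Hanson and Datta [HD17] showed it for every entropy $h(\operatorname{Tr}\phi(\rho))$ with $\phi$ strictly concave and $h$ strictly increasing and concave, and proved that there are no other cases of equality. Their main step was that the largest entropy increase within an $\varepsilon$-ball is a Schur convex function of the centre of the ball.

They later gave a second proof by majorization flow [HD19], which also yields Lipschitz bounds for entropies outside the concave class. Pinelis [Pin21] gave an independent proof for $h=\mathrm{id}$, and Patil [Pat26] treats the subentropy. There are also tight bounds for conditional entropies [JD20, Ber+26, CL26].

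To our knowledge, concavity of $h$ has remained the most general known condition under which the pure state is extremal for an $(h,\phi)$-entropy. Some condition is needed, as the plots for Rényi entropies of order greater than one in [HD17] indicate.

In this paper we find the exact condition. It depends on whether the slope of $\phi$ at zero is finite, and it admits some strictly convex functions $h$. We also give a construction that carries any counterexample into the next dimension without weakening it. The dimensions in which the bound holds therefore form an initial segment. For the unified entropies [HY06, Ras11], we decide the question in every dimension $d\ge3$.

Section 2 fixes notation and Section 3 states the results. Section 4 reduces the main theorem to three propositions, which are proved in Section 5. Section 6 concerns Schur convexity, and Section 7 the unified and Rényi entropies. The lemmas are proved in Section 8, and Appendix A records two facts about concave functions.

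## 2 Notation and definitions

Let $\mathcal D_d$ be the set of density matrices on $\mathbb C^d$, $d\ge2$, with trace distance $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. Let $\tau$ be the completely mixed state. We identify probability vectors with diagonal states, write $e_1,\dots,e_d$ for the standard basis, and put
$$n:=d-1.$$
The eigenvalues of $\rho$, in decreasing order, form the vector $\lambda(\rho)$. We write $\rho\prec\sigma$ if $\sum_{i\le k}\lambda_i(\rho)\le\sum_{i\le k}\lambda_i(\sigma)$ for all $k$. A function is Schur convex if it preserves this order, and Schur concave if it reverses it.

Define
$$r_d(\varepsilon):=\Big(1-\varepsilon,\frac\varepsilon n,\dots,\frac\varepsilon n\Big)\quad\text{for }0\le\varepsilon\le1-\tfrac1d,$$
and $r_d(\varepsilon):=\tau$ for larger $\varepsilon$. These states decrease in majorization order as $\varepsilon$ grows. Averaging all eigenvalues but the largest shows that
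$$\lambda_1(\rho)\ge1-\varepsilon\quad\Longrightarrow\quad r_d(\varepsilon)\prec\rho.\tag{1}$$

An $(h,\phi)$-entropy [Bos+16] is a function
$$H(\rho)=h(\Phi(\rho)),\qquad\Phi(\rho):=\operatorname{Tr}\phi(\rho),$$
with $\phi(0)=0$ and $h(\phi(1))=0$. Either $h$ is strictly increasing and $\phi$ strictly concave, or $h$ is strictly decreasing and $\phi$ strictly convex. *Throughout, $h$ and $\phi$ are continuous and do not depend on $d$.*

The substitution $(h,\phi)\mapsto(h(-\,\cdot),-\phi)$ turns the second case into the first. We may also subtract $\phi(1)x$ from $\phi(x)$ and shift the argument of $h$. Neither operation changes $H$ or affects the concavity of $h$. We therefore always assume that
$$\phi\text{ is strictly concave},\quad\phi(0)=\phi(1)=0,\quad h\text{ is strictly increasing},\quad h(0)=0.$$
Then $\Phi$ and $H$ are strictly Schur concave and vanish exactly on pure states. Let
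$$c:=\lim_{x\downarrow0}\frac{\phi(x)}x\in(0,\infty].$$
Since $\phi(x)<cx$ for $x>0$, the values of $\Phi$ lie in $[0,c)$, and $h$ need only be defined there.

Put $\Omega_d(\varepsilon):=H(r_d(\varepsilon))$. The bound of [HD17, Theorem 3.1] is the statement
$$|H(\rho)-H(\sigma)|\le\Omega_d(\varepsilon)\quad\text{for all }\varepsilon\in(0,1]\text{ and }\rho,\sigma\in\mathcal D_d\text{ with }T(\rho,\sigma)\le\varepsilon.\tag{B$_d$}$$
Let $K_d\in[1,\infty]$ be the supremum of $|H(\rho)-H(\sigma)|/\Omega_d(\varepsilon)$ over the same $\varepsilon,\rho,\sigma$. Thus $(\mathrm B_d)$ holds if and only if $K_d=1$, and it is then tight for every $\varepsilon$.

**Definition 2.1 (Profile).** Set
$$\theta(t):=\begin{cases}\phi(1-t)+ct,\quad 0\le t\le1,&\text{if }c<\infty,\\ t,\quad t\ge0,&\text{if }c=\infty.\end{cases}$$
Let $I=[0,1)$ in the first case and $I=[0,\infty)$ in the second. The *profile* of $H$ is the function $g:=h\circ\theta$ on $I$. We also put $G:=\theta^{-1}\circ\Phi$, so that $H=g\circ G$.

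When $c<\infty$, the function $\theta$ is concave, $\theta(0)=0$, and $\theta(t)<c=\theta(1)$ for $t<1$. Hence in both cases $\theta$ is an increasing bijection from $I$ to $[0,c)$, and $G$ is well defined.

Our main examples are the unified entropies
$$E_\alpha^s(\rho)=\frac{(\operatorname{Tr}\rho^\alpha)^s-1}{(1-\alpha)s},\qquad\alpha\in(0,1)\cup(1,\infty),\quad s\in\mathbb R.$$
For $s=0$ this means the Rényi entropy $\frac1{1-\alpha}\ln\operatorname{Tr}\rho^\alpha$, and $s=1$ gives the Tsallis entropy.

- For $\alpha<1$, take $\phi(x)=x^\alpha-x$. Then $c=\infty$, $G(\rho)=\operatorname{Tr}\rho^\alpha-1$, and $g'(t)=\frac1{1-\alpha}(1+t)^{s-1}$. The function $h$ is concave exactly when $s\le1$.
- For $\alpha>1$, take $\phi(x)=x-x^\alpha$. Then $c=1$, $G(\rho)=1-\|\rho\|_\alpha$, and $g'(t)=\frac\alpha{\alpha-1}(1-t)^{\alpha s-1}$. The function $h$ is concave exactly when $s\ge1$.

## 3 Main results

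**Theorem 3.1 (Critical dimension).** *Let $H$ be an $(h,\phi)$-entropy with profile $g$. Then $K_2\le K_3\le K_4\le\cdots$, and*
$$\lim_{d\to\infty}K_d=\kappa:=\sup\left\{\frac{g(a+b)-g(a)}{g(b)}:\ a\ge0,\ b>0,\ a+b\in I\right\}.\tag{2}$$
*Moreover:*

*(a) There is a number $d_*\in\{1,2,\dots,\infty\}$ such that $(\mathrm B_d)$ holds if and only if $d\le d_*$.*

*(b) We have $d_*=\infty$ if and only if $g$ is subadditive, that is, $g(a+b)\le g(a)+g(b)$ whenever $a,b,a+b\in I$.*

*(c) If $2\le d<d_*$, equality holds in $(\mathrm B_d)$ exactly when one state is pure and the other has spectrum $r_d(\varepsilon)$.*

The proof in [HD17] rests on the Schur convexity of
$$\Delta_\varepsilon(\sigma):=\max_{T(\rho,\sigma)\le\varepsilon}H(\rho)-H(\sigma).$$
For that statement, the original hypothesis is necessary.

**Theorem 3.2 (Schur convexity).** *Let $H$ be an $(h,\phi)$-entropy and let $d\ge4$. Then $\Delta_\varepsilon$ is Schur convex on $\mathcal D_d$ for every $\varepsilon\in(0,1]$ if and only if $h$ is concave on $[0,d\phi(1/d)]$.*

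**Theorem 3.3 (Unified entropies).** *Let $H=E_\alpha^s$ and $d\ge3$.*

*(a) For $\alpha>1$, the bound $(\mathrm B_d)$ holds if and only if $s\ge1/\alpha$. For fixed $\alpha>1$ and $s<1/\alpha$, we have $K_d=\Theta\big(d^{(\alpha-1)(1/\alpha-s)}\big)$ as $d\to\infty$.*

*(b) For $0<\alpha<1$, the bound $(\mathrm B_d)$ holds if and only if*
$$s\le1+\log_2\frac{d-1}{d-2}.\tag{3}$$
*If $0<\alpha<1$ and $1\le s\le\frac1\alpha+\frac4{d-1}$, then*
$$K_d=\max_{1\le k\le d-1}\left(\frac{k^{s-1}(d-k)}{d-1}\right)^{1-\alpha},\tag{4}$$
*where $k$ runs over integers. For fixed $0<\alpha<1$ and $s>1$, we have $K_d=\Theta\big(d^{(1-\alpha)(s-1)}\big)$ as $d\to\infty$.*

When $(\mathrm B_d)$ fails, its inequality may still hold for some values of $\varepsilon$. We identify these values for Rényi entropies of order at least two.

**Proposition 3.4.** *Let $H=E_\alpha^0$ with $\alpha\ge2$, and fix $d\ge2$ and $\varepsilon\in(0,1]$. Then $|H(\rho)-H(\sigma)|\le\Omega_d(\varepsilon)$ for all $\rho,\sigma\in\mathcal D_d$ with $T(\rho,\sigma)\le\varepsilon$ if and only if*
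$$\big((d-1)(1-\varepsilon)\big)^{\alpha-1}\le\varepsilon^{\alpha-2}(1+\varepsilon).\tag{5}$$
*For $\alpha=2$, this condition is $\varepsilon\ge1-2/d$.*

**Remark.**

- Taking $s=1/\alpha$ gives a tight bound for Schatten norms. For $\alpha>1$ and $T(\rho,\sigma)\le\varepsilon\le1-1/d$,
$$\big|\,\|\rho\|_\alpha-\|\sigma\|_\alpha\big|\le1-\big((1-\varepsilon)^\alpha+(d-1)^{1-\alpha}\varepsilon^\alpha\big)^{1/\alpha}.$$
Here $h$ is strictly convex, so $\Delta_\varepsilon$ fails to be Schur convex for some $\varepsilon$ whenever $d\ge4$.
- Every critical dimension occurs. Proposition 3.4 gives $d_*=1$ for Rényi entropies of order $\alpha>2$, and $d_*=2$ for order $2$. For $0<\alpha<1$ and $1<s\le2$, condition (3) gives
$$d_*=2+\left\lfloor\frac1{2^{s-1}-1}\right\rfloor.$$
This is independent of $\alpha$ and takes every integer value from $3$ on.
- Concavity of $H$ itself does not suffice. The concave entropy $E_{1/2}^2(\rho)=(\operatorname{Tr}\sqrt\rho)^2-1$ has $d_*=3$. Its values at $\frac12(1,1,0,0)$ and $\frac12(1-\varepsilon,1-\varepsilon,\varepsilon,\varepsilon)$ differ by $4\sqrt{\varepsilon(1-\varepsilon)}$. For small $\varepsilon$ this exceeds $\Omega_4(\varepsilon)=2\varepsilon+2\sqrt{3\varepsilon(1-\varepsilon)}$.
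- Theorem 3.1(c) can fail at $d=d_*$. Let $h$ extend the inverse of $t\mapsto\phi(t)+\phi(1-t)$, $0\le t\le\frac12$. On qubits, $H$ is then the smallest eigenvalue. So $(\mathrm B_2)$ holds, and it is also attained by pairs of mixed states.
- The range $\alpha>1$, $s\ge1/\alpha$ also appears in [Ras11]. There, subadditivity of $E_\alpha^s$ on bipartite systems is deduced from a Schatten norm inequality of [Aud07b].

## 4 Proof strategy

For $0<\varepsilon<1-1/d$, call two probability vectors $(p,q)$ an *$\varepsilon$-pair* if
$$q_1=p_1-\varepsilon\qquad\text{and}\qquad q_i\ge p_i\quad(i\ge2).$$
The reduction to such pairs is standard [Aud07a, Pin21]. We use the following form, which comes from the majorization maximizer of [HD18, HOS18].

**Lemma 4.1.** *Let $\varepsilon\in(0,1]$ and $\rho,\sigma\in\mathcal D_d$ with $T(\rho,\sigma)\le\varepsilon$. Then at least one of the following holds:*

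*(i) $r_d(\varepsilon)\prec\rho$;*

*(ii) $\varepsilon<1-1/d$, and there is an $\varepsilon$-pair $(p,q)$ with $q=\lambda(\rho)$, $\sigma\prec p$ and $p_1<1$.*

Appending a zero eigenvalue need not preserve a counterexample, because $\Omega_{d+1}(\varepsilon)>\Omega_d(\varepsilon)$. We therefore shorten the distance until the proposed bound returns to its old value. The first proposition shows that the new coordinate compensates for the lost distance.

**Proposition 4.2.** *Let $(p,q)$ be an $\varepsilon$-pair in dimension $d$ with $p_1<1$. There are $\varepsilon'\in(0,\varepsilon)$ and a probability vector $q'$ in dimension $d+1$ such that*
$$T\big((p,0),q'\big)=\varepsilon',\qquad\Phi(r_{d+1}(\varepsilon'))=\Phi(r_d(\varepsilon)),\qquad\Phi(q')>\Phi(q).$$

The second shows that $G$ obeys the bound, although $\theta^{-1}$ is strictly convex when $c<\infty$.

**Proposition 4.3.** *Every $\varepsilon$-pair $(p,q)$ in dimension $d$ satisfies*
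$$G(q)\le G(p)+G(r_d(\varepsilon)),$$
*and the right-hand side belongs to $I$.*

The third is the matching lower bound.

**Proposition 4.4.** *We have $\liminf_{d\to\infty}K_d\ge\kappa$.*

*Proof of Theorem 3.1.* Let $T(\rho,\sigma)\le\varepsilon$ and assume $H(\rho)\ge H(\sigma)$. In case (i) of Lemma 4.1,
$$H(\rho)-H(\sigma)\le H(\rho)\le\Omega_d(\varepsilon).\tag{6}$$
By strict Schur concavity, equality holds throughout exactly when $\sigma$ is pure and $\lambda(\rho)=r_d(\varepsilon)$.

In case (ii), Proposition 4.2 gives
$$H(\rho)-H(\sigma)\le H(q)-H(p)<H(q')-H((p,0))\le K_{d+1}\Omega_{d+1}(\varepsilon')=K_{d+1}\Omega_d(\varepsilon).\tag{7}$$
Together, (6) and (7) give $K_d\le K_{d+1}$, and hence (a). If $d<d_*$, then $K_{d+1}=1$, so (7) rules out equality in case (ii). This proves (c).

Still in case (ii), put $a=G(p)$ and $b=G(r_d(\varepsilon))$. Proposition 4.3 gives
$$H(q)-H(p)\le g(a+b)-g(a)\le\kappa\,g(b)=\kappa\,\Omega_d(\varepsilon).$$
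Since $\kappa\ge1$, this and (6) give $K_d\le\kappa$. Proposition 4.4 now yields (2). Finally, $\kappa=1$ exactly when $g$ is subadditive, which proves (b). ∎

## 5 Proof of Propositions 4.2–4.4

The first two propositions use the following estimate for the coordinates that receive mass.

**Lemma 5.1.** *Let $(p,q)$ be an $\varepsilon$-pair and let $0\le\delta\le\varepsilon$. There are $w_2,\dots,w_d$ with $0\le w_i\le q_i-p_i$ and $\sum_iw_i=\delta$ such that*
$$\sum_{i=2}^d\big[\phi(q_i)-\phi(p_i+w_i)\big]\le n\phi(\varepsilon/n)-n\phi(\delta/n).$$

### 5.1 Raising the dimension

*Proof of Proposition 4.2.* Strict Schur concavity gives $\Phi(r_{d+1}(\varepsilon))>\Phi(r_d(\varepsilon))>0$. By continuity, there is an $\varepsilon'\in(0,\varepsilon)$ with $\Phi(r_{d+1}(\varepsilon'))=\Phi(r_d(\varepsilon))$.

Apply Lemma 5.1 with $\delta=n\varepsilon'/d$, and set
$$q':=\Big(p_1-\varepsilon',\ p_2+w_2,\ \dots,\ p_d+w_d,\ \frac{\varepsilon'}d\Big).$$
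Since $\delta+\varepsilon'/d=\varepsilon'$, this is a probability vector at distance $\varepsilon'$ from $(p,0)$.

As $p_1<1$ and $\varepsilon'<\varepsilon$, the strict form of (A.1) gives
$$\phi(p_1-\varepsilon)-\phi(p_1-\varepsilon')<\phi(1-\varepsilon)-\phi(1-\varepsilon').$$
Adding the estimate of Lemma 5.1 and the contribution of the last coordinate, we obtain
$$\begin{aligned}\Phi(q)-\Phi(q')&<\phi(1-\varepsilon)-\phi(1-\varepsilon')+n\phi(\varepsilon/n)-n\phi(\varepsilon'/d)-\phi(\varepsilon'/d)\\&=\Phi(r_d(\varepsilon))-\Phi(r_{d+1}(\varepsilon'))=0.\qquad∎\end{aligned}$$

### 5.2 The upper bound

*Proof of Proposition 4.3.* Lemma 5.1 with $\delta=0$ gives
$$\Phi(q)-\Phi(p)\le\phi(p_1-\varepsilon)-\phi(p_1)+n\phi(\varepsilon/n).\tag{8}$$
By (A.1), the right-hand side is at most $\Phi(r_d(\varepsilon))$. This is the known bound for $h=\mathrm{id}$, and it settles the case $c=\infty$.

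Suppose $c<\infty$. Put $t=1-p_1$, $a=G(p)$ and $b=G(r_d(\varepsilon))$. Since $\phi(x)\le cx$,
$$\Phi(p)\le\phi(p_1)+c(1-p_1)=\theta(t).$$
Thus $a\le t$, and in the same way $b\le\varepsilon$. In particular, $a+b\le t+\varepsilon\le1$. In fact $b<\varepsilon$, because $n\phi(\varepsilon/n)<c\varepsilon$. Hence $a+b\in I$.

The definition of $\theta$ gives
$$\theta(t+\varepsilon)-\theta(t)=\phi(p_1-\varepsilon)-\phi(p_1)+c\varepsilon,\qquad\theta(\varepsilon)-\theta(b)=c\varepsilon-n\phi(\varepsilon/n).$$
Substitute these into (8) and apply (A.1) twice to the concave function $\theta$:
$$\begin{aligned}\theta(G(q))&\le\theta(a)+\big[\theta(t+\varepsilon)-\theta(t)\big]-\big[\theta(\varepsilon)-\theta(b)\big]\\&\le\theta(a+\varepsilon)-\big[\theta(\varepsilon)-\theta(b)\big]\\&\le\theta(a+b).\end{aligned}$$
The second line uses $a\le t$. The third uses $\theta(a+\varepsilon)-\theta(a+b)\le\theta(\varepsilon)-\theta(b)$. Since $\theta$ is strictly increasing, $G(q)\le a+b$. ∎

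**Remark.** For $c<\infty$ and $\psi(x)=cx-\phi(x)$, we have $1-G(p)=\psi^{-1}\big(\sum_i\psi(p_i)\big)$. This is the expression in Mulholland's generalization of Minkowski's inequality [Mul50]. That inequality needs hypotheses on $\psi$ beyond convexity, and we do not use it.

### 5.3 The lower bound

*Proof of Proposition 4.4.* Fix $a\ge0$ and $b>0$ with $a+b\in I$. It suffices to show that
$$\liminf_{d\to\infty}K_d\ge\frac{g(a+b)-g(a)}{g(b)}.\tag{9}$$

If $c<\infty$, then $\Phi(r_d(t))\to\theta(t)$ for each $t\in I$, so $\Omega_d(t)\to g(t)$. For large $d$, the states $r_d(a)$ and $r_d(a+b)$ are at distance $b$. This gives (9).

If $c=\infty$, then $m\phi(1/m)\to\infty$ as $m\to\infty$. So there is a probability vector $p$, in some fixed dimension $m$, with $\Phi(p)=a$. For large $d$, choose $\varepsilon_d\in(0,1-1/d)$ with $\Phi(r_d(\varepsilon_d))=b$.

For each fixed $\eta>0$ we have $\Phi(r_d(\eta))\to\infty$. Hence $\varepsilon_d\to0$, and so $n\phi(\varepsilon_d/n)\to b$. Consider
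$$q^{(d)}:=\Big(\big(1-\tfrac{d-m}n\varepsilon_d\big)p,\ \underbrace{\tfrac{\varepsilon_d}n,\dots,\tfrac{\varepsilon_d}n}_{d-m}\Big).$$
This vector is within distance $\varepsilon_d$ of $(p,0,\dots,0)$, and $\Phi(q^{(d)})\to a+b$. Since $\Omega_d(\varepsilon_d)=g(b)$, we again obtain (9). ∎

## 6 The majorization-minimizer map and Theorem 3.2

The $\varepsilon$-ball around a probability vector $p$ contains a vector $\mathcal M_\varepsilon(p)$ that is majorized by every state in the ball [HY10, HD18, HOS18]. Thus $\Delta_\varepsilon(p)=H(\mathcal M_\varepsilon(p))-H(p)$. By unitary invariance, this determines $\Delta_\varepsilon$ on all of $\mathcal D_d$. We use the following properties, from Section 5 of [HD17] and Section 5 of [HD19].

- **(M1)** The path $t\mapsto\mathcal M_t(p)$ is continuous and piecewise affine. It starts at $p$, and it equals $\tau$ exactly when $t\ge T(p,\tau)$.
- **(M2)** Let $t<T(p,\tau)$, and let the largest and smallest entries of $\mathcal M_t(p)$ have multiplicities $k_+$ and $k_-$. The right derivative of the path is $-1/k_+$ on the largest entries, $1/k_-$ on the smallest, and zero elsewhere. The $k_-$ smallest entries sum to at least $t$.
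- **(M3)** If $p\prec p'$, then $\mathcal M_t(p)\prec\mathcal M_t(p')$.

*Proof of Theorem 3.2.* Sufficiency is [HD17, Theorem 4.1], which states that $\Delta_\varepsilon$ is Schur convex when $h$ is concave and $\phi$ strictly concave. Its proof uses $h$ only on the range $[0,d\phi(1/d)]$ of $\Phi$.

For necessity, fix $u\in(0,d\phi(1/d))$. The probability vectors with $p_1>\dots>p_d>0$ form a convex set whose closure contains $e_1$ and $\tau$. Hence one of them has $\Phi(p)=u$. For small $t\ge0$ put
$$p(t):=p+t(e_2-e_3).$$
Then $p\prec p(t)$. Since $d\ge4$, the largest and smallest entries of $p(t)$ are still $p_1$ and $p_d$. By (M1) and (M2), for all sufficiently small $t$ and $\varepsilon$,
$$\mathcal M_\varepsilon(p(t))=p(t)-\varepsilon e_1+\varepsilon e_d.$$
Therefore the increment
$$b:=\Phi(\mathcal M_\varepsilon(p(t)))-\Phi(p(t))=\phi(p_1-\varepsilon)-\phi(p_1)+\phi(p_d+\varepsilon)-\phi(p_d)$$
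does not depend on $t$. As $\varepsilon$ varies, it takes every sufficiently small positive value.

The function $\Phi(p(t))$ is continuous and strictly decreasing in $t$. So for each small $b>0$ we can choose a small $t$ with $\Phi(p(t))=u-b$. Schur convexity then gives
$$h(u+b)-h(u)=\Delta_\varepsilon(p)\le\Delta_\varepsilon(p(t))=h(u)-h(u-b).$$
By Proposition A.1, $h$ is concave. ∎

**Remark.** The restriction $d\ge4$ is needed. Take $d=3$ and $H(q)=1-\|q\|_2$, for which $h(u)=1-\sqrt{1-u}$ is strictly convex. At a decreasingly ordered $q$, the derivative of $H$ along the path is $\Gamma(q)=(q_1-q_3)/\|q\|_2$. For $i=1,2$, the derivative of $\Gamma$ in the direction $e_i-e_{i+1}$ is
$$\frac{\|q\|_2^2-(q_1-q_3)(q_i-q_{i+1})}{\|q\|_2^3}\ge0.$$
Thus $\Gamma$ is Schur convex. By (M3), so is $\Delta_\varepsilon(p)=\int_0^\varepsilon\Gamma(\mathcal M_t(p))\,dt$.

## 7 Proof of Theorem 3.3 and Proposition 3.4

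Write $F(\rho)=\operatorname{Tr}\rho^\alpha$, and for $0\le u\le1-1/d$ put
$$f(u):=F(r_d(u))=(1-u)^\alpha+n^{1-\alpha}u^\alpha.$$
As a function of $F$, the entropy $H=E_\alpha^s$ has derivative $F^{s-1}/(1-\alpha)$.

We first note a general upper bound. The function $G$ is itself an entropy, with outer function $\theta^{-1}$ and profile $\mathrm{id}$. By Theorem 3.1 it satisfies $(\mathrm B_d)$. If $g$ is differentiable and convex with $g'(0)>0$, then
$$|H(\rho)-H(\sigma)|\le g'(G(\tau))\,G(r_d(\varepsilon)),\qquad\Omega_d(\varepsilon)\ge g'(0)\,G(r_d(\varepsilon)).$$
For such $g$, therefore,
$$K_d\le g'(G(\tau))/g'(0).\tag{10}$$

### 7.1 The case $\alpha>1$

If $s\ge1/\alpha$, then $g$ is concave with $g(0)=0$, and hence subadditive. Theorem 3.1 gives $(\mathrm B_d)$.

Suppose $s<1/\alpha$. Let $p$ be a probability vector with $p_1>0$ and $p_d=0$. As $\varepsilon\downarrow0$,
$$F(p-\varepsilon e_1+\varepsilon e_d)=F(p)-\alpha p_1^{\alpha-1}\varepsilon+o(\varepsilon),\qquad f(\varepsilon)=1-\alpha\varepsilon+o(\varepsilon).$$
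It follows that
$$K_d\ge p_1^{\alpha-1}F(p)^{s-1}.\tag{11}$$
Since $d\ge3$, we may take $p=(1-t,t,0,\dots,0)$. The right-hand side is then $1+(1-\alpha s)t+o(t)$, so $K_d>1$.

For the growth rate, take $p_1=x:=d^{-(\alpha-1)/\alpha}$ and $p_2=\dots=p_{d-1}=(1-x)/(d-2)$. Then
$$F(p)\le x^\alpha+(d-2)^{1-\alpha}\le(1+3^{\alpha-1})x^\alpha.$$
We have $s<1$ and $G(\tau)=1-d^{1/\alpha-1}$. So (11) and (10) give
$$(1+3^{\alpha-1})^{s-1}\,d^{(\alpha-1)(1/\alpha-s)}\le K_d\le d^{(\alpha-1)(1/\alpha-s)}.$$
This proves Theorem 3.3(a). ∎

### 7.2 The case $0<\alpha<1$

For $s\le1$ the profile is concave, so $(\mathrm B_d)$ holds. Assume $s\ge1$. Put $\beta=1-\alpha$, and let $A_d$ denote the right-hand side of (4).

**Step 1: $K_d\ge A_d$.** For $1\le k\le d-1$, let $p$ be uniform on the first $k$ coordinates. Let $q$ have $k$ entries $(1-\varepsilon)/k$ followed by $d-k$ entries $\varepsilon/(d-k)$. Then $T(p,q)=\varepsilon$ and $F(p)=k^\beta$. As $\varepsilon\downarrow0$,
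$$F(q)=k^\beta+(d-k)^\beta\varepsilon^\alpha+O(\varepsilon),\qquad f(\varepsilon)=1+n^\beta\varepsilon^\alpha+O(\varepsilon).$$
Therefore
$$\lim_{\varepsilon\downarrow0}\frac{H(q)-H(p)}{\Omega_d(\varepsilon)}=\left(\frac{k^{s-1}(d-k)}n\right)^\beta.$$

**Step 2: $K_d\le A_d$ when $s\le\frac1\alpha+\frac4n$.** As in [HD19], we integrate along the path $\mathcal M_t(p)$. Schur convexity is unavailable. Instead we compare each point of the path with $r_d(u)$, where $u$ is the total mass of its smallest entries. We need one lemma.

**Lemma 7.1.** *If $0<\alpha<1$ and $1\le s\le\frac1\alpha+\frac4n$, then $\Omega_d$ is concave on $[0,1-1/d]$.*

Let $0<t<T(p,\tau)$ and $q=\mathcal M_t(p)$. Let $q_+$ be the largest entry of $q$, and let $q_-$ be the smallest, with multiplicity $j$. Put $k=d-j$ and $u=jq_-$. By (M2), and because $q\ne\tau$,
$$1\le k\le n,\qquad t\le u<1-\tfrac1d,\qquad q_+\le1-u.$$
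Jensen's inequality for the other $k$ entries gives
$$F(q)\le k^\beta(1-u)^\alpha+j^\beta u^\alpha\le k^\beta f(u).$$
Since $j\le n$, we also have
$$0\le q_-^{-\beta}-q_+^{-\beta}\le\Big(\frac ju\Big)^\beta-(1-u)^{-\beta}\le\Big(\frac jn\Big)^\beta\Big[\Big(\frac nu\Big)^\beta-(1-u)^{-\beta}\Big]=\Big(\frac jn\Big)^\beta\frac{f'(u)}\alpha.$$
By (M2), for all but finitely many $t$,
$$\frac d{dt}H(\mathcal M_t(p))=\frac\alpha\beta F(q)^{s-1}\big(q_-^{-\beta}-q_+^{-\beta}\big)\le\Big(\frac{k^{s-1}j}n\Big)^\beta\Omega_d'(u)\le A_d\,\Omega_d'(t).$$
The last step uses $t\le u$ and Lemma 7.1. Integrating from $0$ to $\min\{\varepsilon,T(p,\tau)\}$ gives $\Delta_\varepsilon(p)\le A_d\,\Omega_d(\varepsilon)$. Together with Step 1, this proves (4).

**Step 3: the threshold.** The function $k\mapsto(s-1)\ln k+\ln(d-k)$ is concave. Its maximum over $\{1,\dots,d-1\}$ is therefore attained at $k=1$ exactly when its value at $2$ is at most its value at $1$. Hence $A_d=1$ if and only if $2^{s-1}(d-2)\le d-1$, which is (3).

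If (3) fails, Step 1 gives $K_d>1$. If (3) holds, then since $n\ge2$,
$$s-1\le\log_2\Big(1+\frac1{n-1}\Big)\le\frac1{(n-1)\ln2}\le\frac4n.$$
So Step 2 applies and gives $K_d=1$.

**Step 4: the growth rate.** For $s>1$, use Step 1 with $k=\lfloor d/2\rfloor$, and (10) with $G(\tau)=d^\beta-1$. We obtain
$$2^{-\beta}(d/3)^{\beta(s-1)}\le K_d\le d^{\beta(s-1)}.$$
This proves Theorem 3.3(b). ∎

### 7.3 Rényi entropies of order $\alpha\ge2$

*Proof of Proposition 3.4.* For $\varepsilon\ge1-1/d$, both the bound and (5) hold. Assume $\varepsilon<1-1/d$, and put $x=1-\varepsilon$ and $y=\varepsilon/n<x$. Then
$$f(\varepsilon)=x^\alpha+\varepsilon y^{\alpha-1},\qquad f'(\varepsilon)=-\alpha(x^{\alpha-1}-y^{\alpha-1}).$$
Condition (5) is therefore equivalent to each of the inequalities
$$\varepsilon x^{\alpha-1}\le(1+\varepsilon)y^{\alpha-1},\qquad f'(\varepsilon)\ge-\alpha f(\varepsilon).\tag{12}$$

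Suppose (12) fails. Since $f(0)=1$ and $f'(0)=-\alpha$, we have $f(\varepsilon+t)<f(\varepsilon)f(t)$ for small $t>0$. The states $r_d(t)$ and $r_d(\varepsilon+t)$ then violate the bound.

Suppose (12) holds. Then $x/y\le(x/y)^{\alpha-1}\le(1+\varepsilon)/\varepsilon$, which gives $x\le2/d$. Hence $t_0:=x-1/d\le\frac12$. Also,
$$f(\varepsilon)\le y^{\alpha-1}\Big(\frac{1-\varepsilon^2}\varepsilon+\varepsilon\Big)=\frac{y^{\alpha-2}}n.$$
For $\varepsilon\le u\le1-1/d$ we have $1-u\ge u/n\ge y$, so
$$f''(u)=\alpha(\alpha-1)\Big[(1-u)^{\alpha-2}+\frac1n\Big(\frac un\Big)^{\alpha-2}\Big]\ge\alpha(\alpha-1)\frac dn\,y^{\alpha-2}\ge2\alpha(\alpha-1)f(\varepsilon).$$
The function $m(t)=(1-t)^\alpha+t^\alpha$ satisfies $m(0)=1$, $m'(0)=-\alpha$ and $m''\le2\alpha(\alpha-1)$. Together with (12), this gives
$$f(\varepsilon+t)\ge f(\varepsilon)\,m(t)\qquad(0\le t\le t_0).\tag{13}$$

Now let $T(\rho,\sigma)\le\varepsilon$ and put $t=\min\{1-\lambda_1(\sigma),t_0\}$. Then $\sigma\prec(1-t,t,0,\dots,0)$, so $F(\sigma)\le m(t)$. Moreover,
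$$\lambda_1(\rho)\ge\max\{\lambda_1(\sigma)-\varepsilon,\,1/d\}=1-\varepsilon-t,$$
so $F(\rho)\ge f(\varepsilon+t)$ by (1). Thus (13) gives $F(\rho)\ge f(\varepsilon)F(\sigma)$, which says that $H(\rho)-H(\sigma)\le\Omega_d(\varepsilon)$. Exchanging $\rho$ and $\sigma$ finishes the proof. ∎

## 8 Proof of lemmas

**Proof of Lemma 4.1.** Put $q=\lambda(\rho)$. If $q_1\ge1-\varepsilon$, then (i) follows from (1).

Otherwise $\varepsilon<1-q_1\le1-1/d$. Form $p$ by adding $\varepsilon$ to $q_1$ and removing a total mass $\varepsilon$ from $q_d,q_{d-1},\dots$, emptying each entry before moving to the next. Then $(p,q)$ is an $\varepsilon$-pair with $p_1<1$. The vector $p$ is decreasingly ordered, and
$$\sum_{i\le k}p_i=\min\Big\{1,\ \varepsilon+\sum_{i\le k}q_i\Big\}.$$
Let $P$ project onto $k$ leading eigenvectors of $\sigma$. Then
$$\sum_{i\le k}\lambda_i(\sigma)=\operatorname{Tr}P\sigma\le\varepsilon+\operatorname{Tr}P\rho\le\varepsilon+\sum_{i\le k}q_i.$$
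The left-hand side is also at most $1$, so $\sigma\prec p$. ∎

**Proof of Lemma 5.1.** Put $v_i=q_i-p_i$ for $i\ge2$, so that $\sum_iv_i=\varepsilon$. Choose $\ell\ge0$ such that the numbers $w_i:=\min\{v_i,\ell\}$ sum to $\delta$. Then $\ell\ge\delta/n$. We claim that
$$\phi(q_i)-\phi(p_i+w_i)\le\phi\big(\tfrac\delta n+v_i-w_i\big)-\phi\big(\tfrac\delta n\big).$$
If $w_i=v_i$, both sides vanish. Otherwise $p_i+w_i\ge\ell\ge\delta/n$, and the claim follows from (A.1).

Now sum over $i$. The $n$ numbers $\frac\delta n+v_i-w_i$ have mean $\varepsilon/n$, so Jensen's inequality gives the result. ∎

**Proof of Lemma 7.1.** We must show that $(s-1)f'^2\le-ff''$ on $(0,1-1/d)$. Put $X=(n/u)^\beta$ and $Y=(1-u)^{-\beta}$. Then
$$f=uX+(1-u)Y,\qquad f'=\alpha(X-Y),\qquad f''=-\alpha\beta\Big(\frac Xu+\frac Y{1-u}\Big).$$
Let $z=n(1-u)/u>1$, so that $X/Y=z^\beta$. Expanding the product and dropping one positive term gives
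$$-ff''\ge\alpha\beta\Big(X^2+Y^2+\frac{zXY}n\Big).$$
Since $\sinh(\beta v)\le\beta\sinh v$ for $v\ge0$,
$$(X-Y)^2=XY\big(z^{\beta/2}-z^{-\beta/2}\big)^2\le\beta^2XY\big(z^{1/2}-z^{-1/2}\big)^2\le\beta^2zXY.$$
Using also $X^2+Y^2\ge(X-Y)^2$, we find
$$-ff''\ge\alpha\beta\Big(1+\frac1{\beta^2n}\Big)(X-Y)^2=\Big(\frac\beta\alpha+\frac1{\alpha\beta n}\Big)f'^2.$$
Finally, $\alpha\beta\le\frac14$, so the last bracket is at least $\frac1\alpha-1+\frac4n\ge s-1$. ∎

## Appendix A. Two elementary properties of concave functions

Increments of a concave function $\chi$ decrease. That is, for $x\le y$ and $v\ge0$, with all arguments in its domain,
$$\chi(y+v)-\chi(y)\le\chi(x+v)-\chi(x).\tag{A.1}$$
The inequality is strict if $\chi$ is strictly concave, $x<y$ and $v>0$. We also use the following standard local converse.

**Proposition A.1.** *Let $\chi$ be continuous on an interval. Suppose that at each interior point $u$ we have $\chi(u+b)+\chi(u-b)\le2\chi(u)$ for all sufficiently small $b>0$. Then $\chi$ is concave.*

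*Proof.* Suppose not. After subtracting an affine function, $\chi$ vanishes at the ends of some compact subinterval and has a negative minimum inside it. At the leftmost minimizer $u$, we have $\chi(u-b)>\chi(u)$ and $\chi(u+b)\ge\chi(u)$ for small $b>0$. This contradicts the hypothesis. ∎
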